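# Counting the Disjunctions Needed to Synthesize a Process from Greatest Fixed Point Facts

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimura, Togashi and Shiratori synthesize a process from μ-calculus facts containing neither ∨ nor μ. Such facts do not determine the target up to strong equivalence. This paper asks how many disjunctions must be allowed before they do. A fact here is a guarded system of greatest fixed point equations over a fixed alphabet. Conjunctions and modalities are free, and a shared disjunction is counted once.

For targets with $n$ states, the worst case is $\Theta(n)$ disjunctions per fact. For targets with $m$ transitions, $3m$ suffice and $\Omega(m/\log m)$ can be necessary, already with two actions and out-degree three. Acyclic targets behave differently. Each has a characteristic fact with $O(\sqrt{m\log m})$ disjunctions, and with at least three actions this order is optimal for characteristic facts. The saving requires recursion in the fact: without it, the worst case for acyclic targets is $\Theta(m)$.

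**key words** μ-calculus, process algebra, inductive inference, characteristic formula, lower bound

## 1 Introduction

Hennessy and Milner [10] showed that modal formulae distinguish any two finite-state processes that are not strongly equivalent. A single *characteristic formula* can even distinguish a given process from all inequivalent ones [8, 16]. It says that each required transition is present, and uses disjunctions to say that no other transition is.

Kimura, Togashi and Shiratori [11] studied the synthesis of a recursive process from an enumeration of its properties, called facts. A disjunctive fact forces their algorithm to make a choice that it may have to undo. They therefore used the fragment $\mathcal L_d$ built from $T$, $F$, $\wedge$, $\langle a\rangle$, $[a]$ and $\nu$. They placed its preorder between strong equivalence and ready simulation (2/3 bisimulation), and concluded that exact synthesis requires lifting the restriction. They later treated a wider class of formulae [12].

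This leaves a quantitative question. Since ∨ is the troublesome operator, how few occurrences of it are enough? A constant number is conceivable, because recursion lets one disjunction be used at many states and the rest of the formula may be arbitrarily large.

Kurtonina and de Rijke [13] characterized the expressive power of related logics with no disjunction at all. Other work measures formulae by the nesting of negations or conjunctions [1, 9, 14], or by size. Describing formulae can need exponential size as trees [5], while distinguishing formulae have quasilinear size with sharing [17]. These results give no lower bound for our question, since a formula of $\mathcal L_d$ can be arbitrarily large in each of those measures. We know of no earlier lower bound on the number of disjunctions beyond the failure of zero. The standard characteristic formula uses at most $m$, where $m$ is the number of transitions.

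This paper proves the following worst-case bounds on the number of disjunctions in a characteristic fact. Facts are guarded greatest fixed point equation systems, so subformulae may be shared.

| Targets | Facts | Lower bound | Upper bound |
|---|---|---|---|
| $n$ states | all | $n/4-O(1)$ | $3n-3$ |
| $m$ transitions, at least two actions | all | $\Omega(m/\log m)$ | $3m$ |
| acyclic, $m$ transitions | recursion-free | $\Omega(m)$ | $m$ (standard) |
| acyclic, $m$ transitions, at least three actions | all | $\Omega(\sqrt{m\log m})$ | $O(\sqrt{m\log m})$ |

The first three lower bounds hold even for distinguishing one pair of processes. They therefore apply to every synthesis algorithm, including one that also receives negative facts. The last three rows show that recursion in the facts gives an almost quadratic saving for acyclic targets, and that recursion in the target can take almost all of it away.

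Section 2 fixes the definitions and proves two lemmas. Section 3 proves the bounds and applies them to synthesis in the limit. Section 4 lists the remaining gaps.

## 2 Preliminaries

### 2.1 Algebraic Processes

Fix a finite nonempty alphabet $\mathcal A$ of actions. Constants in asymptotic bounds may depend on $\mathcal A$. Logarithms are binary.

A *process* is a state of a finite labeled transition system. Its states and transitions are those reachable from it. We use CCS notation: $\mathbf 0$ has no transition, $a.p$ has a single $a$-transition to $p$, and $p+q$ has the transitions of both $p$ and $q$. Defining equations may be recursive, and a repeated term denotes the same state.

A process is *acyclic* if it reaches no cycle. Its *height* is then the length of its longest path. We write $p\sim q$ for strong equivalence, that is, bisimilarity. A process is *minimal* if no two of its states are equivalent. Passing to the minimal quotient preserves acyclicity and increases neither the number of states nor the number of transitions.

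### 2.2 μ-calculus

**Definition 1** *A fact is a finite set of variables, one of which is the root, with one equation for each variable $X$. The possible equations are*

$$X=\bigwedge\mathcal Y,\qquad X=Y\vee Z,\qquad X=\langle a\rangle Y,\qquad X=[a]Y,\qquad X=F,$$

*where $\mathcal Y$ is a set of variables and $\bigwedge\emptyset=T$. Variables of the last three kinds are called modal. We require guardedness: every cycle of dependencies contains a modal variable.*

*A process satisfies the fact if it satisfies the root in the greatest solution. The cost of the fact is its number of ∨-variables. The fact is recursion-free if it has no cycle of dependencies.* □

We write compound right-hand sides freely, since they can be split using new variables.

A closed guarded formula of $\mathcal L_d$ extended with ∨ becomes a fact when we give each subformula a variable. The cost is at most the number of occurrences of ∨. Thus our lower bounds also hold for ordinary guarded formulae. Our upper bounds use sharing.

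On acyclic processes a fact has a unique solution, by induction on height. Hence all lower bounds proved with acyclic processes remain valid for guarded formulae in negation normal form that use both μ and ν.

**Definition 2** *We write $p\sim_k q$ if $p$ and $q$ satisfy the same facts of cost at most $k$. A fact is characteristic for $p$ if it is satisfied by exactly the processes $q$ with $q\sim p$.* □

Fix a fact. A *valuation* $\eta$ assigns a set of states to each variable. To obtain $\Phi(\eta)$, evaluate the right-hand sides of the modal variables in $\eta$. Then evaluate the other variables from these new values, in order of dependency. The map $\Phi$ is monotone, and its fixed points are the solutions.

Expanding ∧-variables expresses every variable as a conjunction of modal variables and ∨-variables. We call the conjunction of the modal ones its *modal part*. This expansion is valid in every valuation $\Phi(\eta)$. By guardedness, the ∨-variables can be ordered so that the expanded arguments of each contain only earlier ∨-variables.

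Write $s\preceq_\eta t$ if every variable true at $s$ in $\eta$ is true at $t$. Write $s\simeq_\eta t$ if this holds in both directions. We omit the subscript for the greatest solution.

**Lemma 3** *Suppose that, for every action $a$:*

1. *for each $a$-successor $s'$ of $s$ there is an $a$-successor $t'$ of $t$ with $s'\preceq_\eta t'$;*
2. *each variable true in $\eta$ at all $a$-successors of $s$ is true at all $a$-successors of $t$.*

*Then $s\preceq_{\Phi(\eta)}t$.*

**proof** The first condition transfers diamonds and the second transfers boxes. The remaining variables are monotone Boolean functions of the modal ones. □

The next construction uses the familiar convexity of the Egli–Milner order.

**Definition 4** *For processes $x,y$, let $\Gamma(x,y)$ be the pair $(p,q)$ given by*

$$p=a.a.x+a.a.y,\qquad q=p+a.(a.x+a.y).$$

□

It adds at most five states and nine transitions. Each new state has out-degree at most three.

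**Lemma 5** *Let $(p,q)=\Gamma(x,y)$.*

1. *If $x\not\sim y$, then $p\not\sim q$.*
2. *If $x\preceq_\eta y$, then $p\simeq_{\Phi^2(\eta)}q$.*

**proof** 1. The successor $a.x+a.y$ of $q$ is equivalent to neither successor of $p$.

2. Lemma 3 gives $a.x\preceq_{\Phi(\eta)}a.x+a.y\preceq_{\Phi(\eta)}a.y$. Apply Lemma 3 again. The first inequality yields $p\preceq_{\Phi^2(\eta)}q$, and the second yields the converse. □

## 3 Disjunctions needed to determine a process

### 3.1 Bounds in the number of states

Call a formula *existential* if it is built from $T$, ∧ and diamonds. Two processes are *2-nested simulation equivalent* if they agree on all formulae built by ∧ and diamonds from existential formulae and their negations [9]. This equivalence lies between ready simulation equivalence and strong equivalence. With two actions, no fixed number of disjunctions guarantees it.

**Theorem 6** *For every $k\ge0$ there are acyclic processes $p\not\sim q$ over one action such that $p\sim_k q$. Together they have at most $4k+12$ states and $O((k+1)^2)$ transitions. Over two actions there is such a pair with at most $6k+15$ states that is not even 2-nested simulation equivalent.*

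**proof** Put $N=2k+2$. We first define processes $e_0,\dots,e_N$. For one action, take

$$e_i=\sum_{j<i}a.e_j.$$

For two actions, put $g_j=a^j.b.\mathbf0$ for $0\le j<N$, and take

$$e_i=\sum_{j<i}a.g_j+\sum_{i\le j<N}b.g_j.$$

In either case the $e_i$ are pairwise inequivalent. For $1\le j<N$ let $w_j=\sum_{i\ne j}a.e_i$, and define

$$u=\sum_{i=0}^N a.e_i,\qquad x=\sum_{j=1}^{N-1}a.w_j,\qquad y=x+a.u,\qquad (p,q)=\Gamma(x,y).$$

There are at most $2N+8$ states in the first case and $3N+9$ in the second. No $w_j$ is equivalent to $u$, so $x\not\sim y$ and hence $p\not\sim q$.

Fix a fact of cost at most $k$. For each action, the successor set of $e_i$ is either increasing or decreasing in $i$. A modal variable is therefore true on an initial or final segment of $e_0,\dots,e_N$, and every modal part is true on an interval.

The arguments of the ∨-variables supply at most $2k$ such intervals. Choose $j\in\{1,\dots,2k+1\}$ so that none of them ends at $e_{j-1}$. By induction along the order of the ∨-variables, each ∨-variable true at $e_{j-1}$ is true at $e_j$. By expansion, every variable true at both $e_{j-1}$ and $e_{j+1}$ is then true at $e_j$.

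Lemma 3 now gives $w_j\preceq u$, and then $x\preceq y$. By Lemma 5, $p\simeq q$. The fact was arbitrary, so $p\sim_k q$.

In the two-action case, no $g_j$ simulates another, and so no $e_i$ simulates another. Thus no $w_j$ simulates $u$, and $x$ does not simulate $y$. Some existential formula $f$ is therefore true at $y$ and false at $x$. The formula $\langle a\rangle(\langle a\rangle f\wedge\langle a\rangle\neg f)$ holds at $q$ but not at $p$. □

The standard characteristic formula can contain quadratically many disjunctions in the number of states. A linear number is enough.

**Theorem 7** *Every process with $n$ states and $m$ transitions has a characteristic fact of cost at most $3(n-1)\le3m$.*

**proof** Assume that the process $p$ is minimal, with state set $S$. Let $\equiv_r$ be $r$-step bisimilarity on $S$. Any two classes of these relations are disjoint or nested, and the classes include $S$ and all singletons. Extend them to a binary tree of subsets in which each internal node $B$ is the disjoint union of its children $B'$ and $B''$.

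Put $V_{\{s\}}=X_s$ and $N_S=F$. For each of the $n-1$ internal nodes, put

$$V_B=V_{B'}\vee V_{B''},\qquad N_{B'}=N_B\vee V_{B''},\qquad N_{B''}=N_B\vee V_{B'}.$$

Thus $V_B$ means $\bigvee_{s\in B}X_s$ and $N_B$ means $\bigvee_{s\notin B}X_s$. Finally, take $X_p$ as the root and put

$$X_s=\bigwedge_{s\xrightarrow{a}t}\langle a\rangle X_t\ \wedge\ \bigwedge_{a\in\mathcal A}[a]\Big(V_S\wedge\bigwedge\{N_B: B\text{ contains no $a$-successor of }s\}\Big).$$

Interpreting $X_s$ as equivalence to $s$ gives a solution. So every process equivalent to $p$ satisfies the fact.

For the converse, we show by induction on $r$ that $s\equiv_r s'$ whenever some $q$ satisfies both $X_s$ and $X_{s'}$. The case $r=0$ is trivial. For the step, let $s\xrightarrow{a}t$ and let $B$ be the $\equiv_r$-class of $t$. Some $a$-successor $q'$ of $q$ satisfies $X_t$. If $s'$ had no $a$-successor in $B$, then $q'$ would also satisfy $N_B$, contrary to the induction hypothesis. With the symmetric argument, this gives $s\equiv_{r+1}s'$.

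Hence the $X_s$ are mutually exclusive. Suppose that $q$ satisfies $X_s$ and $q\xrightarrow{a}q'$. Then $q'$ satisfies exactly one $X_t$, so it fails $N_{\{t\}}$, and therefore $s\xrightarrow{a}t$. Together with the diamonds, this shows that $\{(s,q):q\models X_s\}$ is a bisimulation. □

### 3.2 Recursive processes with few transitions

The processes of Theorem 6 are dense, so they give only $\Omega(\sqrt m)$ in terms of transitions. Recursion in the target gives an almost linear bound.

The example is a chain of components, each of which must be told apart from one common state $z$ by a disjunction. In the fixed point iteration, later components look like $z$ until the earlier ones have been resolved. A disjunction that becomes false at $z$ therefore becomes false at all later components, and cannot be used for them.

**Theorem 8** *Let $N=2^h$ with $h\ge1$. There are processes $p\not\sim q$ over two actions, with out-degree at most three and at most $N(2h+22)$ transitions in total, such that $p\sim_{N-1}q$.*

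**proof** For a sequence of processes whose length is a power of two, define

$$\mathrm{tree}(s)=s,\qquad \mathrm{tree}(\alpha\beta)=a.\mathrm{tree}(\alpha)+b.\mathrm{tree}(\beta),$$

where $\alpha$ and $\beta$ have equal length. Consider the following recursive definitions, where $1\le e\le N$:

$$
\begin{aligned}
&t=\mathrm{tree}(p_1,\dots,p_N),\qquad t_1=\mathbf0,\\
&t_{e+1}=\mathrm{tree}(p_1,\dots,p_{e-1},q_e,p_{e+1},\dots,p_N)\qquad(e<N),\\
&z=a.t+b.t,\qquad x_e=z+a.t_e,\qquad y_e=z+b.t_e,\\
&u_e=a.x_e+a.y_e,\qquad v_e=u_e+a.z,\qquad (p_e,q_e)=\Gamma(u_e,v_e).
\end{aligned}
$$

We take $p=p_N$ and $q=q_N$.

*Size.* The tree $t$ and the state $z$ contribute $2N$ transitions. The tree $t_{e+1}$ shares all but one path with $t$, as in path copying [4], and contributes $2h$ more. The other states with index $e$ contribute $6+5+9=20$. The total is at most $N(2h+22)$.

*Inequivalence.* We have $t_1\not\sim t$. If $t_e\not\sim t$, then neither $x_e$ nor $y_e$ is equivalent to $z$. Hence $u_e\not\sim v_e$, and so $p_e\not\sim q_e$. The trees are deterministic, so $t_{e+1}\not\sim t$ when $e<N$. By induction, $p_N\not\sim q_N$.

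*Witnesses.* Fix a fact that distinguishes $p_N$ and $q_N$. For $r\le0$, let $\eta_r$ make every variable true everywhere. For $r\ge1$, let $\eta_r=\Phi(\eta_{r-1})$. These valuations decrease and reach the greatest solution after finitely many stages. Write $\preceq_r$ and $\simeq_r$ for the relations at stage $r$. Lemma 3 applies from stage $r-1$ to stage $r$ for every integer $r$, since its conclusion is trivial when $r\le0$. Consequently Lemma 5 also applies at all stages.

An *$e$-witness at stage $r$* is a ∨-variable that, in $\eta_r$, is true at $x_e$ and $y_e$ and false at $z$. We claim that

$$\text{if there is no $e$-witness at stage } r,\text{ then } p_e\simeq_{r+3}q_e. \tag{1}$$

Suppose there is none. If $r\ge1$, a modal variable for the action $a$ has the same value at $z$ as at $y_e$. Any other modal variable has the same value at $z$ as at $x_e$. By expansion, every variable true at both $x_e$ and $y_e$ is true at $z$. This conclusion is trivial for $r\le0$. Lemma 3 gives $u_e\preceq_{r+1}v_e$, and Lemma 5 gives (1).

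Now let $e<N$. From $p_e\simeq_{r+3}q_e$, applying Lemma 3 along the copied path gives $t_{e+1}\simeq_{r+h+3}t$. One more application gives $x_{e+1}\simeq_{r+h+4}z$. Therefore

$$\text{if } x_{e+1}\not\simeq_r z,\text{ there is an $e$-witness at a stage before } r. \tag{2}$$

*Counting.* By (1), an $N$-witness exists. An $(e+1)$-witness separates $x_{e+1}$ from $z$, so by (2) an $e$-witness exists for every $e$. Let $r_e$ be the first stage with an $e$-witness, and let $D_e$ be one at that stage. By (2), $r_1<\dots<r_N$.

Let $e<j$. Since $r_e\le r_{j-1}$, statement (2) gives $x_j\simeq_{r_e}z$. Thus $D_e$ is false at $x_j$ at stage $r_e$. The valuations decrease, so it is still false there at stage $r_j$. But $D_j$ is true at $x_j$ at stage $r_j$. Hence $D_1,\dots,D_N$ are distinct, and the cost is at least $N$. □

### 3.3 Lower bounds for acyclic processes

An acyclic process has the standard recursion-free characteristic fact [8]

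$$X_s=\bigwedge_{s\xrightarrow{a}t}\langle a\rangle X_t\wedge\bigwedge_{a\in\mathcal A}[a]\bigvee_{t:\,s\xrightarrow{a}t}X_t,$$

whose cost is at most $m$. Without recursion this is optimal up to a constant factor.

**Theorem 9** *For every $k\ge0$ there are inequivalent acyclic processes over one action, with at most $18k+19$ transitions in total, that satisfy the same recursion-free facts of cost at most $k$.*

**proof** Start with $(\mathbf0,a.\mathbf0)$ and apply $\Gamma$ exactly $2k+2$ times. The resulting pair has the stated size and is inequivalent by Lemma 5.

Fix a recursion-free fact. The *rank* of a variable is the greatest number of ∨-variables on a dependency path starting from it, itself included. The variables of rank at most $r$ form a subsystem, to which Lemmas 3 and 5 apply. Write $\preceq^r$ and $\simeq^r$ for its relations. The relation $\simeq^{-1}$ is universal.

Suppose $x\simeq^{r-1}y$, and let $(p,q)=\Gamma(x,y)$. By Lemma 3, the processes $a.x$, $a.y$ and $a.x+a.y$ agree on variables of rank at most $r-1$. They therefore agree on ∨-variables of rank at most $r$. A modal variable true at the first two is true at the third. By expansion, the same holds for every variable of rank at most $r$.

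Lemma 3 gives $p\preceq^r q$, so the members of $\Gamma(p,q)$ are related by $\simeq^r$. Thus every two applications of $\Gamma$ gain one rank, and the final pair is related by $\simeq^k$. In a fact of cost at most $k$, every rank is at most $k$. □

With recursion allowed, a Shannon-style counting argument gives the next bound.

**Theorem 10** *If $|\mathcal A|\ge3$, there are acyclic processes with at most $m$ transitions all of whose characteristic facts have cost $\Omega(\sqrt{m\log m})$.*

**proof** Put $M=\lfloor m/5\rfloor$, $w=\lceil\sqrt M\rceil$ and $g_i=a^i.\mathbf0$ for $1\le i\le w$. Call the $w^3$ processes $a.g_i+b.g_j+c.g_l$ *points*. They are pairwise inequivalent. For a set $W$ of $M$ points, the process $p_W=\sum_{x\in W}a.x$ has at most $4M+w\le m$ transitions.

Suppose that $p_W$ has a characteristic fact of cost at most $k$. For each point $z\notin W$, this fact fails at $p_W+a.z$. By Lemma 3, some variable is true throughout $W$ and false at $z$. So a conjunction of variables defines $W$ among the points.

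On the points, a conjunction of modal variables defines a product of three subsets of $\{1,\dots,w\}$. This product is described by $3w$ bits. Any conjunction of variables is therefore described by $3w+k$ bits, where the last $k$ list the ∨-variables in its expansion.

Such descriptions for the arguments of all ∨-variables, and for the conjunction defining $W$, determine $W$. If cost $k$ suffices for every $W$, then

$$(2k+1)(3w+k)\ \ge\ \log\binom{w^3}{M}\ \ge\ \tfrac12M\log M.$$

Hence $k\ge(\tfrac12-o(1))\sqrt{M\log M}$. □

### 3.4 A matching construction for acyclic processes

Let $p$ be minimal and acyclic, with state set $S$, $n=|S|$ and $m\ge2$ transitions. Note that $n\le m+1$. Put $K=\sqrt{m\log m}$, and give the states distinct binary names of length $\lceil\log n\rceil$.

We build a circuit that computes the name of a state from the names of its successors. Recursion then lets us use the same circuit at every depth.

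A *bit* is represented by two variables with complementary values. By De Morgan's laws, a Boolean circuit with $g$ binary gates can be simulated on bits at cost $O(g)$. Free conjunctions make table lookup much cheaper. Part 2 of the next lemma uses the row-and-column method known from circuits with free or unbounded gates; see Nechiporuk [15] and Dančík [3].

**Lemma 11** *The following can be computed by acyclic systems of ∧- and ∨-equations.*

1. *From a $w$-bit number $i$, all $2^w$ bits $[i=c]$, at cost $O(2^w)$.*
2. *Fix a string of length $R^2$, where $R$ is a power of two. From an address, the aligned blocks of lengths $1,2,4,\dots,R$ containing that address, at total cost $O(R)$.*
3. *Fix a dictionary with at most $m+1$ entries, whose keys and values have $O(\log m)$ bits. From a query, whether it is a key and, if so, its value, at cost $O(K)$.*

**proof** 1. Use a binary decoding tree.

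2. Arrange the string as an $R\times R$ matrix $A$, and decode the row number $i$. Entry $c$ of that row and its complement are

$$\bigwedge_{j:\,A[j,c]=0}[i\ne j]\qquad\text{and}\qquad\bigwedge_{j:\,A[j,c]=1}[i\ne j].$$

Both are free. Repeatedly selecting one half of the current block costs $O(R+R/2+\cdots)=O(R)$.

3. Fredman, Komlós and Szemerédi [6] store such a dictionary in $O(m)$ words of $O(\log m)$ bits. A query takes a constant number of probes and arithmetic operations on words. Round the word length up to a power of two. Each probe then costs $O(K)$ by part 2, and the arithmetic has circuits of size polynomial in $\log m$. □

For $s\in S$, define subsets of $\mathcal A\times S$ by

$$\mathrm{out}(s)=\{(a,t):s\xrightarrow{a}t\},\qquad \mathrm{in}(s)=\{(a,t):t\xrightarrow{a}s\}.$$

Let $\mathcal F$ be the family of these at most $2n$ sets. We store its small members as Bloom filters [2].

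Encode an element of $\mathcal A\times S$ by a code for the action followed by the name of the state. For a power of two $d$, consider $\mathrm{GF}(2)$-linear maps $h_{d,1},\dots,h_{d,L}$ from these bit strings to a vector space with $2d$ elements. For $\sigma\subseteq\mathcal A\times S$, define the $L\times2d$ bit matrix $B_d(\sigma)$ by

$$B_d(\sigma)[i,c]=1\iff c\in h_{d,i}(\sigma).$$

Choose also a subset of the positions in each row. The *fingerprint* of a matrix is the list of its $L$ parities on these subsets.

**Lemma 12** *There is a power of two $L=O(\log m)$ such that, for every power of two $d$, the maps and subsets can be chosen with the following properties. For all $\sigma,\sigma'\in\mathcal F$ of size at most $d$:*

1. *$\omega\in\sigma$ if and only if $B_d(\sigma)[i,h_{d,i}(\omega)]=1$ for all $i$;*
2. *if $\tau\subseteq\mathcal A\times S$ is any set with $B_d(\tau)=B_d(\sigma)$, then $\tau=\sigma$;*
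3. *if $\sigma\ne\sigma'$, then $B_d(\sigma)$ and $B_d(\sigma')$ have different fingerprints.*

**proof** Make all choices uniformly and independently. Say that row $i$ *isolates* $\omega$ from $\sigma$ if $h_{d,i}(\omega)\notin h_{d,i}(\sigma\setminus\{\omega\})$. Two distinct elements collide with probability $1/(2d)$, so isolation has probability at least $1/2$.

If $\omega\in\sigma'\setminus\sigma$, isolation makes the two rows different. Their parities therefore differ with probability at least $1/4$. Take $L=O(\log m)$ with

$$|\mathcal F|\,|\mathcal A|\,n\,2^{-L}+|\mathcal F|^2(3/4)^L<1.$$

Then some choice satisfies property 3 and isolates every $\omega$ from every $\sigma$ in some row. Property 1 follows.

If $B_d(\tau)=B_d(\sigma)$, property 1 gives $\tau\subseteq\sigma$. For $\omega\in\sigma$, take an isolating row. Some element of $\tau$ has the same hash value as $\omega$ in that row, and this element must be $\omega$. Thus $\tau=\sigma$. □

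**Theorem 13** *Every acyclic process with at most $m$ transitions, where $m\ge2$, has a characteristic fact of cost $O(\sqrt{m\log m})$.*

**proof** Pass to the minimal quotient and keep the notation above. (If the quotient has fewer than two transitions, use Theorem 7.) Let $\Delta$ be the largest power of two not exceeding $\sqrt{m/\log m}$. Below, $d$ ranges over the powers of two up to $\Delta$. One matrix of each size $d$ amounts to at most $4\Delta L=O(K)$ entries in all.

Call $s$ *wide* if $|\mathrm{out}(s)|>\Delta$, and *popular* if $|\mathrm{in}(s)|>\Delta$. There are at most $m/\Delta=O(K)$ states of each kind. Give the wide states the numerically smallest names, and then apply Lemma 12.

For each $\sigma\in\mathcal F$ of size at most $\Delta$, its *record* is $B_d(\sigma)$, where $d$ is least with $d\ge|\sigma|$. The total length of the records is $O(L(m+n))=O(K^2)$. Their lengths are powers of two, so concatenating them in order of decreasing length makes each an aligned block. By Lemma 11(2), a record can be fetched from its address at cost $O(K)$.

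The fact has variables $Z_{j,v}$, intended to say that digit $j$ of the current state's name is $v\in\{0,1\}$. It contains two circuits, which we describe in turn.

*The first circuit.* Its inputs are the $Z_{j,v}$. Suppose they spell the name of $t\in S$. The circuit supplies:

- all bits $[h_{d,i}(a,t)=c]$;
- for each $s\in S$, a variable $I_s$ that is true exactly when $t=s$;
- for each $a$ and $s$, a variable $U_{a,s}$ that is true exactly when $s\xrightarrow{a}t$.

Evaluating all the linear maps costs a polynomial in $\log m$, and decoding their values costs $O(K)$. Each $I_s$ is a conjunction of inputs.

For the $U_{a,s}$, use a dictionary whose keys are the names of the non-popular states. On the key $t$ it returns the size $d$ and the address of the record of $\mathrm{in}(t)$. Fetch that record. Let $Q_{d,i,c}$ be its entry $(i,c)$ if the lookup succeeds and returns size $d$, and let $Q_{d,i,c}$ be true otherwise. All this costs $O(K)$.

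For each popular $t'$, also compute $[t\ne t']$. Decoding the two halves of the name costs $O(\sqrt n)$, after which each $t'$ needs one disjunction. Now put

$$U_{a,s}=\bigwedge_{d,i}Q_{d,i,h_{d,i}(a,s)}\ \wedge\ \bigwedge\{[t\ne t']:t'\text{ is popular and }(a,s)\notin\mathrm{in}(t')\}.$$

If $t$ is popular, the first conjunction is true and the second gives the required answer. Otherwise the second is true, and the first gives the answer by Lemma 12(1). These equations add no cost.

*The second circuit.* It reads the outputs of the first circuit through modalities and defines the $Z_{j,v}$. Consider a process $q$ with the following property: each successor of $q$ is equivalent to a state of $S$, and the $Z_{j,v}$ spell that state's name at the successor. Put

$$\tau=\{(a,t): t\in S\text{ and } q\xrightarrow{a}q'\sim t\text{ for some }q'\}.$$

By minimality, $q\sim s$ holds exactly when $\tau=\mathrm{out}(s)$, and this holds for at most one $s$.

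For a wide state $s$, this condition is expressed at no cost by

$$X_s=\bigwedge_{(a,t)\in\mathrm{out}(s)}\langle a\rangle I_t\wedge\bigwedge_{a\in\mathcal A}[a]U_{a,s}.$$

For the other states we first compute every $B_d(\tau)$. Fix $d,i,c$, and let $P_a$ and $\overline P_a$ be the two variables of the first circuit that represent the bit $[h_{d,i}(a,t)=c]$. The entry $B_d(\tau)[i,c]$ and its complement are

$$\bigvee_{a\in\mathcal A}\langle a\rangle P_a\qquad\text{and}\qquad\bigwedge_{a\in\mathcal A}[a]\overline P_a.$$

Next compute the fingerprint of $B_\Delta(\tau)$, and look it up in a second dictionary. The keys are the fingerprints of $B_\Delta(\mathrm{out}(s))$ for the non-wide states $s$. They are distinct by Lemma 12(3). The value for $s$ consists of its name and the size $d$ and address of the record of $\mathrm{out}(s)$.

Fetch this record and compare it with $B_d(\tau)$. To do so, make the comparison for every size and select the result for the returned $d$. Let *ok* say that both the lookup and the comparison succeed. By Lemma 12(2), *ok* holds exactly when $q$ is equivalent to a non-wide state, and the returned name is then correct. Each of these steps costs $O(K)$.

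Define

$$Z_{j,v}=(\mathit{ok}\wedge[\text{returned digit }j\text{ is }v])\ \vee\ \bigvee\{X_s:s\text{ is wide and has digit }v\text{ in position }j\}.$$

The large disjunctions can be shared. For each nonempty prefix of a wide name, form the disjunction of the $X_s$ with that prefix, using the at most two prefixes one digit longer. The wide names are consecutive numbers, so there are $O(K+\log n)$ prefixes. The variable $Z_{j,v}$ uses the prefixes of length $j$ that end in $v$. Each prefix is thus used by one $Z_{j,v}$, and the total cost is $O(K)$.

At the process $q$ under consideration, the $Z_{j,v}$ now spell the name of $s$ if $q\sim s$. If there is no such $s$, they are all false.

*The root.* Add the equation

$$G=(Z_{1,0}\vee Z_{1,1})\wedge\bigwedge_{a\in\mathcal A}[a]G.$$

The system is guarded, because the second circuit refers to the first only through modalities.

We claim that an acyclic $q$ satisfies $G$ exactly when it is equivalent to a state of $S$, and that the $Z_{j,v}$ then spell that state's name. Use induction on height. If some successor of $q$ is equivalent to no state of $S$, then neither is $q$, and $G$ fails at both. Otherwise the induction hypothesis gives the property assumed for the second circuit, and the claim follows.

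Finally put $H_0=\bigwedge_a[a]F$ and $H_{i+1}=\bigwedge_a[a]H_i$ for $i<n$. Then $H_n$ holds exactly at the acyclic processes of height at most $n$. The root $H_n\wedge G\wedge I_p$ is characteristic for $p$, and the total cost is $O(K)$. □

### 3.5 Enumeration of facts

We now apply the bounds to convergence in the limit, the criterion used in [11].

**Definition 14** *A $k$-enumeration for $p$ lists all facts of cost at most $k$, each marked according to whether $p$ satisfies it. An algorithm identifies $p$ with $k$ disjunctions if, on every $k$-enumeration for $p$, its sequence of output processes is eventually constant and its final output is strongly equivalent to $p$. For a class of processes, let $\kappa$ be the least $k$ for which one algorithm identifies every member.* □

**Theorem 15**

1. *For processes with at most $n$ states, where $n\ge12$, we have $\lfloor n/4\rfloor-2\le\kappa\le3n-3$.*
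2. *If $|\mathcal A|\ge2$, then for processes with at most $m$ transitions, $\kappa=\Omega(m/\log m)$ and $\kappa\le3m$.*
3. *For acyclic processes with at most $m$ transitions, $\kappa=\Omega(\sqrt m)$ and $\kappa=O(\sqrt{m\log m})$.*

**proof** If $p\sim_k q$, then $p$ and $q$ have the same $k'$-enumerations for every $k'\le k$. If also $p\not\sim q$, no algorithm identifies both with at most $k$ disjunctions. Theorem 6 therefore gives the lower bounds in parts 1 and 3. For part 2, use Theorem 8 with the largest $h$ such that $2^h(2h+22)\le m$.

For the upper bounds, use Gold's identification by enumeration [7]. Fix an effective list of all processes, and always output the first one that satisfies the positive facts received so far. By Theorem 7 or 13, a characteristic fact for the target eventually arrives. From then on, the output is the first listed process equivalent to the target. □

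## 4 Conclusion

No fixed allowance of disjunctions makes synthesis from the facts of [11] exact. In the worst case, single facts must contain linearly many disjunctions in the number of states. With greatest fixed points and at least two actions, they must contain almost linearly many in the number of transitions. For acyclic targets, recursion and sharing reduce this number to $m^{1/2+o(1)}$.

Three questions remain open. First, Theorem 15 leaves a factor of $\log m$ for recursive targets and of $\sqrt{\log m}$ for acyclic ones. Second, we proved Theorem 13 optimal only with at least three actions; for fewer, our lower bound is $\Omega(\sqrt m)$. Third, Theorem 8 relies on a decreasing fixed point iteration. Unlike our other lower bounds, it is not proved for formulae containing μ.
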